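# OPTIMAL RECOVERY OF THE POSITIVE DISTRIBUTION FROM SELECTION RECORDS WITHOUT UNIFORM OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection records remove the bias of labeled positives: weighting the population by the density ratio of labeled positives to selected objects gives the positive distribution. The known bound in terms of classification loss requires a lower bound on every selection probability and an upper bound on the true and fitted ratios. We prove a stronger bound, with the best possible constant, under neither condition. It shows that overlap matters only under whichever ratio has more population mass. We therefore estimate the ratio by the lightest candidate that the data do not reject as too small. Its total variation error is controlled by an explicit radius that involves selection probabilities of positives only. The estimator uses no propensity model, class prior or bound on the ratio. Around every nonatomic population and at all sample sizes, this radius is the minimax error for finite classes of a given size, up to a universal constant. Finally, on problems where our error tends to zero, every ratio fitted to labeled positives and selected records alone has constant error, however it is normalized or truncated.

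## 1 INTRODUCTION

Positive and unlabeled (PU) generation aims to sample from the distribution $P_+$ of a positive class, given labeled positives and unlabeled draws from the population $P$. If some positives are verified more often than others, the labeled ones have the wrong composition. Anonymous (2026) corrects this with records of which objects were selected for verification. The ratio $r_A$ of labeled positives to selected objects is proportional to $\mathrm dP_+/\mathrm dP$, so a classifier between these two samples supplies weights for the population. That paper calls this the selected reference (SR) estimator. Its main theorem bounds the total variation (TV) error by the excess logistic loss of the classifier.

The bound deteriorates with the smallest selection probability in the whole population. This is restrictive, because a good verification policy rarely selects objects that look negative. One such group can make the bound vacuous even when every positive is selected. The difficulty is real: the classifier can put large weight on that group at almost no cost in loss.

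We ask what accuracy is possible when only the positives need to be selectable. For a weight $s\ge0$, write $Q_s=sP/\mathbb Es$ and call its population mean $\mathbb Es$ its *mass*. Our starting point is

$$\mathbb Es\le\mathbb Er_A\quad\Longrightarrow\quad \mathrm{TV}(Q_s,P_+)\le\mathbb E_+(1-s/r_A)_+ ,$$

where $\mathbb E_+$ averages over positives. For an estimate lighter than the truth, it suffices to rule out underestimation on positives. Masses can be compared on unlabeled data, so an estimator can enforce the premise approximately.

**Contributions.** Theorem 2 bounds the error by the loss without uniform overlap or bounded ratios. Under the earlier hypotheses, it improves the earlier bound by the factor $2\sqrt2$, which is optimal. Theorem 4 gives an estimator with a finite sample guarantee that includes truncation and misspecification. Theorem 7 matches both terms of this guarantee around every nonatomic population. Proposition 8 shows that no analysis of the SR estimator could give the same result.

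## 2 SETTING AND IDENTIFICATION

### 2.1 POPULATION, LABELS AND RECORDS

We keep the model of Anonymous (2026). An object has attributes $X$, a class $Y\in\{0,1\}$ and a selection indicator $A$. The attributes follow $P=\alpha P_++(1-\alpha)P_-$ with $0<\alpha<1$. Put $r=\mathrm dP_+/\mathrm dP\le1/\alpha$ and $v(x)=\Pr(A=1\mid X=x)$. Labeled positives follow $P_l$, and selected objects follow $P_A$. The expectations $\mathbb E,\mathbb E_+,\mathbb E_l,\mathbb E_A$ refer to $P,P_+,P_l,P_A$.

The data are three independent i.i.d. samples. The sample $L$ has $n_L\ge1$ draws from $P_l$, $U$ has $n_U\ge0$ draws from $P$, and $V$ has $n_V\ge1$ records $(X,A)$ with $X\sim P$.

**Assumption 1** (Shared selection and constant reporting; Anonymous, 2026). One selection rule $v$ governs both $L$ and $V$, and $A$ is independent of $Y$ given $X$. Only selected positives receive labels, each with the same positive probability. Finally, $P_+(v>0)=1$.

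This assumption is in force throughout. It allows $v=0$ on a set of negatives.

### 2.2 IDENTIFICATION AND THE EARLIER BOUND

We have $P_l=vP_+/\mathbb E_+v$ and $P_A=vP/\mathbb Ev$. Hence

$$r_A:=Zr,\qquad Z:=\mathbb Ev/\mathbb E_+v,$$

is a version of $\mathrm dP_l/\mathrm dP_A$, has mass $Z$, and satisfies $Q_{r_A}=P_+$. It minimizes the balanced logistic loss

$$\mathcal L(s)=\tfrac12\mathbb E_l\log(1+1/s)+\tfrac12\mathbb E_A\log(1+s).\tag{1}$$

Let $\Delta(s)=\mathcal L(s)-\mathcal L(r_A)$, and consider an estimate $\widehat r$ with $\Delta(\widehat r)\le\Delta$. Theorem 2 of Anonymous (2026) states

$$\mathrm{TV}(Q_{\widehat r},P_+)\le\frac{\mathbb E|\widehat r-r_A|}{Z},\qquad \mathrm{TV}(Q_{\widehat r},P_+)\le\sqrt{\frac{8(1+B)(\mathbb E_+v)\,\Delta}{v_{\min}}}.\tag{2}$$

The first bound is stated for $v>0$ almost surely under $P$. The second requires $v\ge v_{\min}>0$ and $r_A,\widehat r\le B$ almost surely under $P$.

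## 3 ESTIMATION AND RECOVERY

We first bound the error of an arbitrary ratio estimate, and then use the form of this bound to design an estimator. Appendix B proves the results of this section.

### 3.1 ERROR IN TERMS OF THE LOSS

For a probability $Q$ and a function $G$ with values in $(0,\infty]$, define the *radius* $\mathrm{rad}_Q(G)$ as the solution $\varepsilon\in(0,1]$ of

$$\varepsilon=\mathbb E_Q\min\{1,G/\varepsilon\}.\tag{3}$$

The right side is continuous, nonincreasing in $\varepsilon$, at most one, and tends to one as $\varepsilon\to0$. The solution therefore exists and is unique. It is at most $\sqrt{\mathbb E_QG}$ and remains informative when this mean is infinite.

For a weight $t$ of finite positive mass, put

$$T_t=\frac{(1+t)\,\mathbb Ev}{v\,\mathbb Et},\qquad\text{so that}\qquad T_{r_A}=\frac{(1+r_A)\,\mathbb E_+v}{v}.$$

**Theorem 2** (Recovery without uniform overlap). *Let $\widehat r\ge0$ have finite positive mass and $\Delta(\widehat r)\le\Delta$, where $0<\Delta<\infty$. Let $t$ be whichever of $\widehat r$ and $r_A$ has larger mass, with ties broken arbitrarily, and let $s$ be the other. Then*

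$$\mathrm{TV}(Q_{\widehat r},P_+)\le\frac{\mathbb E(t-s)_+}{\mathbb Et}\le2\,\mathrm{rad}_{Q_t}(\Delta T_t)\le2\sqrt{\Delta\,\mathbb E_{Q_t}T_t}.\tag{4}$$

*If also $v\ge v_{\min}>0$ and $r_A,\widehat r\le B$, then*

$$\mathrm{TV}(Q_{\widehat r},P_+)\le\sqrt{\tfrac12\mathrm{KL}(P_+\|Q_{\widehat r})}\le\sqrt{\frac{(1+B)(\mathbb E_+v)\,\Delta}{v_{\min}}}.\tag{5}$$

Since $\mathbb Et\ge Z$, (4) already implies both bounds in (2). If the estimate is the lighter ratio, then $Q_t=P_+$, and no overlap is needed outside the positives. A penalty on mass extends this property to every estimate.

**Corollary 3** (Penalized loss). *For $\lambda>0$, let $\mathcal L_\lambda(s)=\mathcal L(s)+\lambda\mathbb Es$. If $\widehat r$ has finite positive mass and $\mathcal L_\lambda(\widehat r)\le\mathcal L_\lambda(r_A)+\Delta$ with $\Delta>0$, then*

$$\mathrm{TV}(Q_{\widehat r},P_+)\le\frac{\Delta}{\lambda Z}+2\,\mathbb E_+\min\{1,2\lambda ZT_{r_A}\}.$$

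*For $\varepsilon=\mathrm{rad}_{P_+}(\Delta T_{r_A})$ and $\lambda=\Delta/(2Z\varepsilon)$, the right side equals $4\varepsilon$.*

The penalized loss is convex in the logit $\log s$, but this choice of $\lambda$ depends on the population. The next estimator needs no such choice.

### 3.2 THE LIGHTEST ADMISSIBLE RATIO

The odds that an observation at $x$ belongs to $L$ rather than to the selected records are

$$\rho(x)=\frac{n_L}{n_V\,\mathbb E_+v}\,r(x),\qquad Q_\rho=P_+.$$

Let $\mathcal F$ be a class of candidate odds with values in $[0,\infty)$. They need not be bounded or integrable. We assume that the suprema and selections below are measurable, as can be arranged for countable $\mathcal F$.

Let $\Pi(j)$ be the largest number of patterns $(\mathbf 1\{s(x_i)>y_i\})_{i\le j}$, $s\in\mathcal F$, on $j$ pairs $(x_i,y_i)$. With $n=n_L+n_U+n_V$ and $\delta\in(0,1)$, fix

$$K\ge\log\{7\,\Pi(4n^2)/\delta\}.$$

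For a finite class, $K=\log(7|\mathcal F|/\delta)$ suffices. For pseudodimension $D$, Sauer's lemma gives $\Pi(j)\le(j+1)^D$, so $K$ of order $D\log n+\log(1/\delta)$ suffices.

For $s,t\in\mathcal F$, put $\varphi_{s,t}=(t-s)_+/\{t(1+t)\}$, with value zero where $t=0$, and

$$\Lambda(s,t)=\sum_{x\in L}\varphi_{s,t}(x)-\sum_{(x,A)\in V}A\,\frac{s(x)+t(x)}2\,\varphi_{s,t}(x).\tag{6}$$

A large value is evidence that $s$ is too small on $\{t>s\}$. Let $W$ pool the $N=n_U+n_V$ attributes in $U$ and $V$, selected or not, and let $\widehat{\mathbb E}$ average over $W$.

**Algorithm 1** (Lightest admissible ratio).

1. Keep the admissible candidates $\mathcal C=\{s\in\mathcal F:\sup_{t\in\mathcal F}\Lambda(s,t)\le16K\}$.
2. Set $k=\lceil18K\rceil$. Let $\tau_s$ be the $k$th largest value of $s$ on $W$, and put $a_s=\min(s,\tau_s)$.
3. Choose $\widehat s\in\mathcal C$ with $\widehat{\mathbb E}a_{\widehat s}\le(1+1/N)\inf_{s\in\mathcal C}\widehat{\mathbb E}a_s$. Return $\widehat a=a_{\widehat s}$.

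If a step is impossible, return $\widehat a=1$. By convention, $Q_a=P$ when $\mathbb Ea=0$.

### 3.3 ERROR IN TERMS OF THE SAMPLE SIZES

Two quantities determine the error:

$$T=\frac1v\left(\frac{\mathbb E_+v}{n_L}+\frac r{n_V}\right),\qquad \beta=\inf\left\{\frac{\mathbb E(\overline s-\underline s)}{\mathbb E\rho}:\ \underline s,\overline s\in\mathcal F,\ \ \underline s\le\rho\le\overline s\ \ P\text{-a.s.}\right\}.$$

The function $T$ measures how poorly the samples cover a positive at $x$. The number $\beta$ measures misspecification, with $\inf\emptyset=\infty$, and vanishes when $\rho\in\mathcal F$. If $\mathcal F$ is closed under positive scaling and contains $s$ with $e^{-\eta}r\le s\le e^\eta r$, then $\beta\le e^{2\eta}-1$.

**Theorem 4** (Finite sample recovery). *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{TV}(Q_{\widehat a},P_+)\le600\,\{\mathrm{rad}_{P_+}(KT)+\beta\}.\tag{7}$$

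No overlap factor multiplies $\beta$. The radius is at most

$$\sqrt{K\,\mathbb E_+T}=\sqrt{K\left\{\frac{1+\chi^2(P_+\|P_l)}{n_L}+\frac{1+\chi^2(P_+\|P_A)}{n_V\,\mathbb Ev}\right\}},$$

which separates the contributions of labels and records. The theorem also gives rates when these divergences are infinite.

**Corollary 5** (Rarely selected positives). *Fix the model, let $n_L=n_V=m$, and let $\kappa=K/m\to0$. Then $\mathrm{rad}_{P_+}(KT)\to0$. If $P_+(v\le y)\asymp y^\gamma$ as $y\to0$, then*

$$\mathrm{rad}_{P_+}(KT)\asymp\begin{cases}\kappa^{\gamma/(1+\gamma)},&0<\gamma<1,\\ \sqrt{\kappa\log(1/\kappa)},&\gamma=1,\\ \sqrt\kappa,&\gamma>1.\end{cases}$$

**Guided generation.** The weights $\widehat a$ are bounded, so they can replace the SR weights in the guidance stage of Anonymous (2026). A generated distribution $G$ then has error at most $\mathrm{TV}(G,Q_{\widehat a})$ plus the right side of (7). The cost of truncation is already included.

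## 4 LOWER BOUNDS

We ask whether the loss bounds can be tightened, whether another estimator can do better, and whether a new estimator is needed. Appendix C contains the proofs.

### 4.1 CAN THE LOSS GIVE A SMALLER BOUND?

**Proposition 6** (Sharpness of Theorem 2). *Neither the constant $2$ in (4) nor the leading constant $1$ in the last term of (5) can be replaced by a smaller universal constant. Moreover, for every model with nonatomic $P$ and every $\Delta>0$, some $\widehat r\in[r_A/2,3r_A/2]$ has $\mathbb E\widehat r=Z$, $\Delta(\widehat r)\le\Delta$ and*

$$\mathrm{TV}(Q_{\widehat r},P_+)=\tfrac14\,\mathrm{rad}_{P_+}(\Delta T_{r_A}).$$

For lighter estimates, the radius bound is thus within a factor of eight of the worst error at each such population and each loss level.

### 4.2 CAN ANOTHER ESTIMATOR DO BETTER?

**Theorem 7** (Minimax error around every population). *Fix any model with nonatomic $P$ and any sample sizes. Call another model nearby if it satisfies Assumption 1, has the same $P$, and has $\frac45r\le r'\le\frac65r$ and $\frac15v\le v'\le\frac13v$. The following statements cover every estimator of the positive distribution, including those that know $P$ and the family of models.*

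*(a) Let $D\ge1$ be an integer, $0<\delta<1/16$, $K_0=\max\{D,\log(1/\delta)\}$ and $\varepsilon_0=\mathrm{rad}_{P_+}(K_0T)$. There is a family of at most $2^D$ nearby models such that every estimator, in some model of the family, has TV error at least $\varepsilon_0/80$ with probability greater than $\delta$. In every model of the family, Algorithm 1 applied to the family's odds has error at most $C\varepsilon_0$ with probability at least $1-\delta$, where $C$ is universal.*

*(b) Let $0<\beta_0\le2/5$. There are a class of two functions and a finite family of nearby models, each with $\beta=\beta_0$, such that every estimator, in some model, has TV error at least $\beta_0/32$ with probability at least $1/7$.*

Part (a) determines the joint dependence on selection, class frequency, both sample sizes, class size and confidence, with no logarithmic gap. Part (b) shows that the second term of (7) is also necessary.

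### 4.3 IS IT ENOUGH TO FIT AGAINST THE SELECTED RECORDS?

SR fits its ratio to $L$ and the selected records. It uses the population sample only afterwards, to normalize and truncate. Both operations are nondecreasing maps of the fitted values.

**Proposition 8** (The population sample must enter the fit). *For each $m\ge1$, with $n_L=n_V=m$, there are $4m+1$ models with $v>0$ everywhere, $r_A\le2$, and $T=3/m$ on the positives, for which the following holds. Let $\widehat s$ be any function fitted to $L$ and the selected records. Let $a=\psi(\widehat s)$, where $\psi\ge0$ is nondecreasing and may depend on all data and on the true model. Then in some model, $\mathrm{TV}(Q_a,P_+)\ge1/3$ with probability at least $1/3$.*

On the same models, Theorem 4 gives error at most $600\sqrt{3\log\{7(4m+1)/\delta\}/m}$, which tends to zero.

## 5 RELATED WORK

**Selection records and PU learning.** The model, the identity $Q_{r_A}=P_+$ and the bounds (2) are due to Anonymous (2026). Kato et al. (2023) use exposure records for classification, and Coudray et al. (2023) bound classification risk with known propensities. Choosing the smallest hypothesis consistent with the positives is an established idea in classification (Liu et al., 2002). Lee et al. (2026) develop it for binary concepts with an imperfect unlabeled distribution. Our target is a distribution, and its weights must be inferred from two biased samples.

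**Density ratios and overlap.** Menon & Ong (2016) relate classification losses to ratio estimation. Xu et al. (2025) and Liu et al. (2026) allow unbounded ratios under tail or moment conditions. Yamamoto & Wainwright (2026) penalize an auxiliary predictor on unlabeled target data and bound a regularized target risk for bounded classes. Amortila et al. (2024) prevent covariate shift from amplifying uniform misspecification when the density ratio is bounded. Luedtke & Fukumizu (2025) obtain guarantees for counterfactual generation under strong positivity. Theorem 4 controls the normalized target without such tail, boundedness or positivity conditions.

**Pessimism and robust estimation.** Minimizing over a confidence set, or adding the corresponding penalty, is the pessimism principle of offline reinforcement learning. There it reduces coverage of all policies to coverage of one (Jin et al., 2021; Xie et al., 2021). We apply it to population mass. Bounded pairwise statistics follow the tradition of estimation by tests (Baraud et al., 2017), and truncation at an order statistic follows robust mean estimation (Lugosi & Mendelson, 2021). Lemma B.2 is an offset symmetrization in the manner of Liang et al. (2015). Theorem 7 uses Assouad's method (Tsybakov, 2009).

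## 6 CONCLUSION

Recovering the positive distribution from selection records requires overlap only on the positives, provided that the population sample helps to choose the ratio. One radius describes both what a given excess loss guarantees and what given samples allow.

**Limitations.** The constant in (7) is not optimized, and we report no experiments. Algorithm 1 takes $O(|\mathcal F|^2n)$ operations for a finite class, but we give no efficient implementation for neural networks. The lower bound concerns the hardest class of a given size, so particular classes may permit faster rates. For classes of given pseudodimension, a factor $\log n$ inside the radius separates the bounds. We do not analyze the error of the generator.

## A NOTATION AND STANDARD FACTS

The operator $\mathbb E$ integrates over $X\sim P$ with any fitted function held fixed. Expectation over the samples is $\mathbb E_{\rm data}$. We set $0/0=0$.

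We use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Bretagnolle–Huber inequality: the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). By Lyapunov's convexity theorem, given finitely many finite nonatomic measures and an integer $j\ge1$, the space can be partitioned into $j$ sets that each carry a fraction $1/j$ of every measure.

## B DISTRIBUTION RECOVERY

### B.1 THE RADIUS

**Lemma B.1** (Properties of the radius). *Let $\varepsilon=\mathrm{rad}_Q(G)$.*

*(i) If $c\ge1$, $Q'\le cQ$ and $G'\le cG$, then $\mathrm{rad}_{Q'}(G')\le c\varepsilon$.*

*(ii) Every function $u$ with values in $[0,1]$ satisfies $\mathbb E_Qu\le\varepsilon\{1+\frac14\mathbb E_Q(u^2/G)\}$.*

*(iii) The function $u_*=\min(1,G/\varepsilon)$ has $\mathbb E_Qu_*=\varepsilon$ and $\mathbb E_Q(u_*^2/G)\le1$.*

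*Proof.* For (i), note that $\mathbb E_{Q'}\min\{1,G'/(c\varepsilon)\}\le c\varepsilon$ and use monotonicity in (3). For (ii), integrate

$$u\le\min(1,y)+u^2/(4y),\qquad 0\le u\le1,\quad y>0,\tag{B.1}$$

at $y=G/\varepsilon$. For (iii), use $u_*^2/G\le u_*/\varepsilon$. □

### B.2 FROM LOGISTIC LOSS TO DISTRIBUTION ERROR

Differentiating the pointwise loss gives the representation used by Anonymous (2026, Proposition B.7):

$$\Delta(\widehat r)=\mathbb E_A\,d(r_A,\widehat r),\qquad d(x,y)=\frac12\int_x^y\frac{z-x}{z(1+z)}\,\mathrm dz.\tag{B.2}$$

*Proof of Theorem 2.* Since $\mathbb Es\le\mathbb Et$,

$$\mathrm{TV}(Q_t,Q_s)=\mathbb E\left(\frac t{\mathbb Et}-\frac s{\mathbb Es}\right)_+\le\frac{\mathbb E(t-s)_+}{\mathbb Et}=\mathbb E_{Q_t}u,\qquad u=\frac{(t-s)_+}t.\tag{B.3}$$

With $w=\max(x,y)$, bounding the denominator in (B.2) gives $d(x,y)\ge(x-y)^2/\{4w(1+w)\}$. Hence, for either assignment of $\widehat r$ and $r_A$ to $s$ and $t$,

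$$\mathbb E_{Q_t}\frac{u^2}{T_t}=\mathbb E_A\frac{(t-s)_+^2}{t(1+t)}\le4\Delta(\widehat r).\tag{B.4}$$

Lemma B.1(ii) with $G=\Delta T_t$ gives the second inequality in (4). The third follows from (3).

For (5), replace $1+z$ by $1+B$ in (B.2), as in the earlier proof. This gives $2(1+B)d(x,y)\ge y-x+x\log(x/y)\ge0$. Put $\widehat Z=\mathbb E\widehat r$. Since $P\le(\mathbb Ev/v_{\min})P_A$,

$$\frac{2(1+B)(\mathbb Ev)\Delta}{v_{\min}}\ge\mathbb E\left[\widehat r-r_A+r_A\log\frac{r_A}{\widehat r}\right]=Z\,\mathrm{KL}(P_+\|Q_{\widehat r})+\left(\widehat Z-Z+Z\log\frac Z{\widehat Z}\right).$$

The last bracket is nonnegative. Divide by $Z=\mathbb Ev/\mathbb E_+v$ and apply Pinsker's inequality. □

*Proof of Corollary 3.* Let $u=(r_A-\widehat r)_+/r_A$. By (B.3), the error is at most

$$\mathbb E|\widehat r-r_A|/Z=(\mathbb E\widehat r-Z)/Z+2\mathbb E_+u.$$

Apply (B.1) with $y=2\lambda ZT_{r_A}$ and (B.4) with $t=r_A$. This gives $2\mathbb E_+u\le2\mathbb E_+\min(1,y)+\Delta(\widehat r)/(\lambda Z)$. The hypothesis says $\Delta(\widehat r)+\lambda(\mathbb E\widehat r-Z)\le\Delta$, which proves the bound. The last claim follows from (3). □

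### B.3 A UNIFORM DEVIATION BOUND

**Lemma B.2** (Offset deviations). *Let $O_i$ be at most $n$ independent observations with attributes $X_i$. Let $F_i(o,y)\in[-1,1]$ for $y\ge0$, and suppose that $F_i(o,\cdot)$ is continuous with total variation at most $2$ on $(0,\infty)$. Put $\xi_i(s)=F_i(O_i,s(X_i))$. With probability at least $1-\delta/7$, all $s\in\mathcal F$ satisfy*

$$\sum_i\xi_i(s)\le\sum_i\mathbb E_{\rm data}\,\xi_i(s)+\frac14\sum_i\mathbb E_{\rm data}\,\xi_i(s)^2+16K.$$

*Proof.* Let $R$ be the supremum over $s$ of the left side minus the two sums on the right. Let $\xi_i'$ use an independent copy $O_i'$, and put $\nu=1/13$. Jensen's inequality gives

$$\mathbb E_{\rm data}\,e^{\nu R}\le\mathbb E_{\rm data}\sup_s\exp\Big\{\nu\sum_i\big(\xi_i(s)-\xi_i'(s)-\tfrac14\xi_i'(s)^2\big)\Big\}.$$

The right side is unchanged if each pair $(O_i,O_i')$ is swapped independently with probability $1/2$. Condition on the observations before swapping.

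For each observation, split $[0,\infty)$ into $\{0\}$ and at most $2n$ intervals on which $F_i$ oscillates by at most $1/n$. Take the intervals open on the left and, when bounded, closed on the right. The pieces containing the values of $s$ are determined by at most $4n^2$ comparisons $s(x)>y$. We may therefore replace $\mathcal F$ by at most $\Pi(4n^2)$ representatives, changing the sum by at most $5/2$ under any swaps.

For one representative and a pair of values $x,x'\in[-1,1]$, the average over the swap is

$$e^{-\nu(x^2+x'^2)/8}\cosh\Big\{\nu(x-x')\Big(1+\frac{x+x'}8\Big)\Big\}\le\exp\Big\{(x^2+x'^2)\Big(\frac{25\nu^2}{16}-\frac\nu8\Big)\Big\}\le1,$$

by $\cosh z\le e^{z^2/2}$. Thus $\mathbb E_{\rm data}e^{\nu R}\le\Pi(4n^2)e^{5\nu/2}$, and Markov's inequality gives $\Pr(R>13K+5/2)\le\delta/7$. Finally, $K\ge1$. □

### B.4 RECOVERY BY THE LIGHTEST ADMISSIBLE RATIO

*Proof of Theorem 4.* Let $\varepsilon=\mathrm{rad}_{P_+}(KT)$ and assume $\beta<\infty$. Fix a bracket $\underline s\le\rho\le\overline s$ in $\mathcal F$ with relative width $\beta'\le\beta+\varepsilon/10$, and put $\zeta=\varepsilon+\beta'$. We prove that the error is at most $524\zeta$, which implies (7). We may assume $\zeta<1/524$. The proof applies Lemma B.2 seven times and works on the intersection of the resulting events.

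**Step 1: the upper bracket is admissible.** Let $\mu=n_VvP$. Then

$$n_LP_l=\rho\mu,\qquad \frac{P_+}T=\frac\rho{1+\rho}\,\mu.$$

Write $\varphi=\varphi_{s,t}$ and $h=(s+t)/2$. The summands of (6) lie in $[-1,1]$. Their means and second moments add up to

$$M=\int\varphi\,(\rho-h)\,\mathrm d\mu,\qquad S=\int\varphi^2(\rho+h^2)\,\mathrm d\mu.$$

As functions of the value of $s$, both $\varphi$ and $h\varphi=(t^2-s^2)_+/\{2t(1+t)\}$ are continuous and nonincreasing. As functions of $t>0$, they are continuous and vanish for $t\le s$. For $t>s$, their derivatives have the signs of $s+2st-t^2$ and $t^2+s^2+2ts^2$, so the first is unimodal and the second is monotone. Lemma B.2 therefore applies in either argument with the other fixed.

Take $s=\overline s$. On $\{t>s\}$ we have $\rho\le s<h<t$, so

$$\varphi(\rho+h^2)\le t-s\le2(h-\rho).$$

Hence $S\le-2M$ and $M+S/4\le0$. The first application of the lemma gives $\Lambda(\overline s,t)\le16K$ for all $t$. Thus $\overline s\in\mathcal C$.

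**Step 2: admissible candidates miss little positive mass.** Take $t=\underline s$. On $\{t>s\}$ we have $h<t\le\rho$, so

$$\varphi(\rho+h^2)\le\varphi(\rho-t)+\varphi\,t(1+t)\le(\rho-t)+(t-s)\le2(\rho-h).$$

Hence $S\le2M$. The second application, to the negated summands, gives $\Lambda(s,\underline s)\ge M/2-16K$ for all $s$. Every $s\in\mathcal C$ thus has $M\le64K$. For $u=(\underline s-s)_+/\rho\in[0,1]$,

$$\mathbb E_+\frac{u^2}T=\int\frac{(\underline s-s)_+^2}{\rho(1+\rho)}\,\mathrm d\mu\le\int\varphi\,(\underline s-s)\,\mathrm d\mu\le2M\le128K.$$

Lemma B.1(ii) gives $\mathbb E(\underline s-s)_+/\mathbb E\rho=\mathbb E_+u\le33\varepsilon$.

From now on, divide all candidates by $\mathbb E\rho$, so that $\rho$ becomes $r$. This preserves $\Pi$, the choice within $\mathcal C$ and the output distribution. We have shown

$$\mathbb E(r-s)_+\le33\varepsilon+\beta'\le33\zeta\qquad(s\in\mathcal C).\tag{B.5}$$

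**Step 3: the empirical mass of the upper bracket.** Since $T\ge r/N$, we have $\mathbb E_+(1/T)\le N$. Lemma B.1(ii) with $u=1$ gives $1\le\varepsilon\{1+N/(4K)\}$. As $\varepsilon<1/524$, it follows that $k\le19K\le N$.

Put $b=N\zeta/K$ and $r_b=\min(r,b)$. On $\{r>b\}$ we have $KT/\varepsilon>1$, so (3) gives $P_+(r>b)\le\varepsilon$. Therefore

$$\mathbb E(r-r_b)\le\varepsilon,\qquad\mathbb E(\overline s-r_b)\le\zeta,\qquad18\zeta\le bk/N\le19\zeta.$$

For functions $0\le f\le cb$ of the form covered by Lemma B.2, applying it on $W$ to $f/(cb)$ or $-f/(cb)$ gives, respectively,

$$\widehat{\mathbb E}f\le\tfrac54\mathbb Ef+16c\zeta,\qquad\widehat{\mathbb E}f\ge\tfrac34\mathbb Ef-16c\zeta.\tag{B.6}$$

The third and fourth applications are the upper bound for $b\mathbf 1\{\overline s>2b\}$ and for $\min(\overline s,2b)-r_b$. Both functions are at most $\overline s-r_b$, so both have mean at most $\zeta$. By the former, at most $17.25K<k$ points of $W$ have $\overline s>2b$, whence $\tau_{\overline s}\le2b$. The latter then gives

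$$\widehat{\mathbb E}a_{\overline s}\le\widehat{\mathbb E}r_b+34\zeta,\qquad\widehat{\mathbb E}a_{\overline s}\le2b.\tag{B.7}$$

**Step 4: truncation removes little positive mass.** The fifth application is the upper bound in (B.6), uniformly for $f=(r_b-s)_+$. With (B.5), it gives $\widehat{\mathbb E}(r_b-s)_+\le58\zeta$ on $\mathcal C$. Truncation changes $s$ at fewer than $k$ sample points, so

$$\widehat{\mathbb E}(r_b-a_s)_+\le58\zeta+bk/N\le77\zeta\qquad(s\in\mathcal C).\tag{B.8}$$

Since $\mathbb Er_b\ge1-\varepsilon>128\zeta$, there is a deterministic $\tau_0>0$ with $\mathbb E(r_b-\tau_0)_+=128\zeta$. The sixth application gives $\widehat{\mathbb E}(r_b-\tau_0)_+\ge80\zeta$. Because $a_s\le\tau_s$, (B.8) forces $\tau_s>\tau_0$ for every $s\in\mathcal C$. Consequently,

$$\mathbb E(r-a_s)_+\le\mathbb E(r-r_b)+\mathbb E(r_b-s)_++\mathbb E(r_b-\tau_0)_+\le162\zeta\qquad(s\in\mathcal C).\tag{B.9}$$

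In particular, $\mathbb Ea_s>0$. Also $\widehat{\mathbb E}a_s\ge k\tau_0/N$ on $\mathcal C$, so the infimum in Algorithm 1 is positive and $\widehat s$ exists.

**Step 5: the lightest candidate adds little mass.** By (B.7) and $2b/N\le2\zeta$, we have $\widehat{\mathbb E}\widehat a\le\widehat{\mathbb E}r_b+36\zeta$. With (B.8),

$$\widehat{\mathbb E}(\widehat a-r_b)_+=\widehat{\mathbb E}\widehat a-\widehat{\mathbb E}r_b+\widehat{\mathbb E}(r_b-\widehat a)_+\le113\zeta.$$

At least $k$ sample points have $\widehat a=\tau_{\widehat s}$. Thus $(k/N)(\tau_{\widehat s}-b)\le113\zeta$, which gives $\tau_{\widehat s}\le8b$.

Put $f_s=(\min(s,8b)-r_b)_+$. Then $(\widehat a-r)_+\le f_{\widehat s}$ and

$$\widehat{\mathbb E}f_{\widehat s}\le113\zeta+8bk/N\le265\zeta.$$

The seventh application is the lower bound in (B.6), uniformly for $f_s$ with $c=8$. It yields

$$\mathbb E(\widehat a-r)_+\le\tfrac43(265+128)\zeta=524\zeta.\tag{B.10}$$

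The heavier of $\widehat a$ and $r$ has mass at least one. By (B.3), the TV error is at most the larger of the bounds (B.9) and (B.10). □

*Proof of Corollary 5.* We have $\mathbb E_+v\le mvT\le1+1/\alpha$. By Lemma B.1(i), it suffices to treat $\varepsilon=\mathrm{rad}_{P_+}(\kappa/v)$. For $\kappa\le1$, the same lemma gives $\varepsilon\ge\sqrt\kappa$, so $\kappa/\varepsilon\in[\kappa,\sqrt\kappa]$. Now $\varepsilon=g(\kappa/\varepsilon)$, where for $0<x\le1$,

$$g(x)=\mathbb E_+\min(1,x/v)=x+x\int_x^1\frac{P_+(v\le y)}{y^2}\,\mathrm dy.$$

Dominated convergence gives $g(x)\to0$ as $x\to0$. Under the tail condition, $g(x)$ has order $x^\gamma$, $x\log(1/x)$ or $x$ in the three cases. Solving $\varepsilon=g(\kappa/\varepsilon)$ gives the rates. □

## C LOWER BOUNDS

### C.1 SHARPNESS OF THE LOSS BOUNDS

*Proof of Proposition 6.* By (B.2), $d(x,x(1\pm u))\sim xu^2/\{4(1+x)\}$ as $u\to0$. In the first two examples, take $\Delta=\Delta(\widehat r)$.

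For (4), use two points with $P=P_+=(p,1-p)$ and $v=(v_1,1)$. Then $r_A=1$, and $\widehat r=(1-u,1)$ is lighter. As $u\to0$,

$$\mathrm{TV}\sim p(1-p)u,\qquad\Delta\sim\frac{pv_1u^2}{8\,\mathbb Ev},\qquad\mathbb E_+T_{r_A}=2(\mathbb Ev)\Big(\frac p{v_1}+1-p\Big).$$

The ratio of TV to the last term of (4) tends to $p(1-p)/\sqrt{p^2+p(1-p)v_1}$. This tends to one as $v_1\to0$ and then $p\to0$.

For (5), take $1<B'<B$ and constant $v$. Let $r=B'$ on a set of probability $1/B'$ and $r=0$ elsewhere. Let $\widehat r=r(1\pm u)$ on the two halves of this set. Then $\mathrm{TV}=u/2$ and $\Delta\sim u^2/\{4(1+B')\}$. Let $u\to0$ and then $B'\to B$.

For the last claim, let $\varepsilon=\mathrm{rad}_{P_+}(\Delta T_{r_A})$ and $u=\frac12\min(1,\Delta T_{r_A}/\varepsilon)$. Split the space into two sets of equal measure under $uP_+$, and put $\widehat r=r_A(1\pm u)$ on them. Then $\mathbb E\widehat r=Z$ and $\mathrm{TV}=\frac12\mathbb E_+u=\varepsilon/4$. For $y\ge x/2$, (B.2) gives $d(x,y)\le(x-y)^2/\{x(1+x)\}$. Hence $\Delta(\widehat r)\le\mathbb E_+(u^2/T_{r_A})\le\Delta$ by Lemma B.1(iii). □

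### C.2 MINIMAX ERROR

*Proof of Theorem 7.* **Construction.** Let $0\le u\le1/5$ vanish where $r=0$, let $J\ge1$ be an integer, and put $H=\{\rho>1\}$. We place the effect of a perturbation in the records on $H$ and in the labeled positives on $H^c$. The definition of $T$ gives, almost surely under $P_+$,

$$\frac{n_Lv}{\mathbb E_+v}\le\frac2T\ \text{ on }H^c,\qquad\frac{n_Vv}r\le\frac2T\ \text{ on }H.\tag{C.1}$$

The measures $uP_+$, $(u^2/T)P_+$ and $u\mathbf 1_{H^c}P_l$ are nonatomic. They are finite because $\mathbb E_+(1/T)\le n_L$. Partition the space into $2J$ cells $C_j^\pm$ that share each measure equally, and put $C_j=C_j^+\cup C_j^-$. For $\theta\in\{-1,1\}^J$, define

$$h_\theta=u\sum_j\theta_j\big(\mathbf 1_{C_j^+}-\mathbf 1_{C_j^-}\big),\qquad r_\theta=r(1+h_\theta),\qquad v_\theta=\frac v{4(1+h_\theta\mathbf 1_H)}.$$

Then $\mathbb Er_\theta=1$ and $(\alpha/2)r_\theta\le1$. With class prior $\alpha/2$, these functions define nearby models with positive distributions $P_\theta=r_\theta P$.

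Since $v_\theta r_\theta=vr(1+h_\theta\mathbf 1_{H^c})/4$, the choice of cells gives $\mathbb E(v_\theta r_\theta)=\mathbb E_+v/4$. The labeled positives therefore follow $(1+h_\theta\mathbf 1_{H^c})P_l$, and the odds are $\rho_\theta=4\rho(1+h_\theta)$.

**Information.** Let $\theta$ and $\theta'$ differ only in coordinate $j$. The law of $U$ is the same in both models. For one labeled positive, the $\chi^2$ divergence is at most $5\,\mathbb E_l[u^2\mathbf 1_{C_j\setminus H}]$.

The selection probabilities differ only on $C_j\cap H$. There they lie in $[v/5,v/3]$ and differ by $vu/\{2(1-u^2)\}$, so their Bernoulli $\chi^2$ divergence is at most $3vu^2$. By (C.1), the two laws of the data satisfy

$$\mathrm{KL}\le5n_L\mathbb E_l[u^2\mathbf 1_{C_j\setminus H}]+3n_V\mathbb E[vu^2\mathbf 1_{C_j\cap H}]\le\frac{10}J\,\mathbb E_+\frac{u^2}T.\tag{C.2}$$

**Reduction to testing.** Let $d_{\rm H}$ be the Hamming distance divided by $J$. Then $\mathrm{TV}(P_\theta,P_{\theta'})=d_{\rm H}(\theta,\theta')\,\mathbb E_+u$. Given an estimator $\widehat Q$, let $P_{\widehat\theta}$ be a closest member of the family. The triangle inequality gives

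$$\mathrm{TV}(\widehat Q,P_\theta)\ge\tfrac12\,d_{\rm H}(\widehat\theta,\theta)\,\mathbb E_+u.\tag{C.3}$$

Suppose the bound (C.2) is at most $1/2$, and draw $\theta$ uniformly. By Pinsker's inequality, each coordinate of $\widehat\theta$ is wrong with probability at least $1/4$. Thus $d_{\rm H}\in[0,1]$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. For some $\theta$,

$$\Pr_\theta\{\mathrm{TV}(\widehat Q,P_\theta)\ge\mathbb E_+u/16\}\ge1/7.\tag{C.4}$$

**Part (a).** Take $u=\frac15\min(1,K_0T/\varepsilon_0)$ on $\{r>0\}$. By Lemma B.1(iii), $\mathbb E_+u=\varepsilon_0/5$ and (C.2) is at most $K_0/(2J)$.

If $K_0=D$, take $J=D$ and apply (C.4). Otherwise $K_0=\log(1/\delta)$, and we take $J=1$. The Bretagnolle–Huber inequality then gives a model with $\Pr_\theta(\widehat\theta\ne\theta)\ge\sqrt\delta/4>\delta$. On this event, (C.3) gives error at least $\varepsilon_0/10$.

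For the upper bound, use $\mathcal F=\{\rho_\theta\}$ and $K=\log(7\cdot2^D/\delta)\le3K_0$. In model $\theta$, we have $\beta=0$ and $P_\theta\le\frac65P_+$, and its function $T_\theta$ is at most $6T$. Lemma B.1(i) gives $\mathrm{rad}_{P_\theta}(KT_\theta)\le18\varepsilon_0$. Apply Theorem 4.

**Part (b).** Take $u=\beta_0/2$ on $\{r>0\}$, and take $J$ large enough that (C.2) is at most $1/2$. The two functions $4\rho(1\pm\beta_0/2)$ bracket every $\rho_\theta$ with relative width $\beta_0$. Apply (C.4). □

### C.3 FITTING WITHOUT THE POPULATION SAMPLE

*Proof of Proposition 8.* Use the space $\{0,\dots,4m\}$. In model $j$, the point $j$ is negative, has population probability $1/2$, and has $v(j)=1/(4m)$. Every other point is positive, has probability $1/(8m)$, and has $v=1$. On the positives, $r=2$, $r_A=(4m+1)/(4m)$ and $T=3/m$.

The measure $vP$ gives $1/(8m)$ to every point. Hence the law of the selected records, including their number, does not depend on $j$. Draw $j$ uniformly. Given $L$, the selected records and any randomness of the fit, $j$ is uniform on the points absent from $L$.

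Let $H$ contain the $2m$ points with the smallest values of $\widehat s$, with ties broken by index. Among the points absent from $L$, at most $2m$ lie in $H$ and at least $m+1$ lie outside it. Hence $\Pr(j\notin H)\ge1/3$.

On this event, $P_+(H)=1/2$, $P(H)=1/4$, and $a\le a(j)$ on $H$. With $q=Q_a(\{j\})$, we obtain $Q_a(H)\le q/2$. Comparing $Q_a$ and $P_+$ on $\{j\}$ and on $H$ gives

$$\mathrm{TV}(Q_a,P_+)\ge\max\{q,(1-q)/2\}\ge1/3.$$

The event has probability at least $1/3$ on average over $j$, and therefore in at least one model. □
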